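\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Consistent and efficient inference for packet transit from thinned flow summaries with unknown flow sizes and sampling rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Routers commonly retain a random fraction $q$ of packets and report only a count and a duration for each flow. Rahman, Beranger, Roughan and Sisson showed that maximum likelihood recovers a parametric packet model from these records, provided that $q$ and the flow size distribution are supplied.

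We show that neither is needed. The joint maximum likelihood estimator of the packet model, the flow size distribution and $q$ is strongly consistent when the flow size has a logarithmic moment and, if $q$ is unknown, is not geometric. Neither condition can be dropped. We then construct an estimator which computes no convolutions and is asymptotically Normal however heavy the tail of the flow size. If the mean flow size is finite, it attains the semiparametric efficiency bound in every regular family of generalised Gamma convolutions, including the Gamma and Log-Normal families. Finally, for families indexed by their mean and variance, the number of records needed for accuracy $\varepsilon$ with confidence $1-\eta$, uniformly over flow size distributions, has exact order $q^{-2}\varepsilon^{-2}\log(1/\eta)$.
\end{abstract}

\section{Introduction}

A backbone link carries far more packets than can be stored. Operators therefore \emph{thin} the traffic, keeping each packet with a small probability $q$, and then reduce what remains of each flow to a \emph{NetFlow}, a short record containing a packet count and a duration. The times between consecutive packets, or \emph{inter-renewals}, survive neither operation.

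\citet{Rahman20} derived the likelihood of these records under a renewal model. Their main result (their Proposition~4.1) is that the maximum likelihood estimator (\textsc{mle}) of the inter-renewal parameter is consistent. It takes $q$ and the flow size distribution $p$ as known, and assumes regularity of every convolution power of the inter-renewal density and uniform convergence of a series of these powers. They identify two costs of the method: $p$ has to be obtained separately, and the convolutions are expensive. They also bound the number of NetFlows which should be collected. That bound involves an exponential moment of the flow size, so it is infinite for power-law traffic.

In this article we treat $p$, and optionally $q$, as unknown. We make three contributions.
\begin{enumerate}
\item \emph{Consistency.} For $q<1$, the law of a NetFlow determines the inter-renewal distribution, $p$ and $q$ if and only if $p$ is not geometric (Proposition~\ref{prop:ident}). The joint \textsc{mle} of all three is strongly consistent under a logarithmic moment condition, even for infinite-dimensional packet models and with no assumptions on convolutions (Theorem~\ref{thm:cons}). The moment condition is sharp (Proposition~\ref{prop:sharp}).
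\item \emph{Efficiency.} An explicit estimator is asymptotically Normal at rate $\sqrt n$ without any moment condition on $p$ (Theorem~\ref{thm:normal}). It is semiparametrically efficient for every $p$ with finite mean when the inter-renewals are generalised Gamma convolutions, and in all regular models when flow sizes are bounded or $q=1$ (Theorem~\ref{thm:eff}). The main step uses a branching process to show that our estimating equations lose no information.
\item \emph{Sample size.} We find the worst-case number of NetFlows required for a given accuracy, up to constants which do not depend on $q$ (Theorem~\ref{thm:size}). The lower bound holds even if $p$ is known, and the upper bound is attained without knowing it.
\end{enumerate}
The three results concern three different estimators. In particular, we do not derive a limit law for the joint \textsc{mle} itself.

Section~\ref{sec:related} reviews earlier work and fixes the model. Section~\ref{sec:new} gives the likelihood and the estimators, whose properties are stated in Section~\ref{sec:attr}. Efficiency is the subject of Section~\ref{sec:ggc}. Examples and a discussion follow, and all proofs are in the Appendix.

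\section{Related work}\label{sec:related}

\subsection{Inference from thinned traffic}
\citet{Hohn06} recover $p$ from thinned counts by series inversion. \citet{Antunes11} estimate both $p$ and the inter-renewal distribution nonparametrically. They use the individual gaps between retained packets and a known $q$, and their limit theorems require tail conditions on $p$. The decompounding literature recovers the summands of a random sum when the law of the number of terms is known or parametric \citep{Buchmann03,Belomestny24}. The closest work is that of \citet{Rahman20}, who handle thinning and aggregation together through the symbolic likelihood of \citet{Beranger18}. We use the same data as their restricted sub-sampled likelihood.

\subsection{The traffic model}
In the Bartlett--Lewis description of traffic \citep{Hohn03}, flows are independent finite renewal processes. A flow has $N$ packets. Its inter-renewals $X_1,\ldots,X_{N-1}$ are independent of each other and of $N$, with law $G$ and density $g$ on $(0,\infty)$. Each packet is independently retained with probability $q\in(0,1]$, and we put
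\[
c=(1-q)/q .
\]
Single-packet flows never yield a duration, so we take $N\ge2$ and write $p_m=\Pr(N=m)$. We call $p$ \emph{geometric} if $p_m=(1-\rho)\rho^{m-2}$ for some $\rho\in[0,1)$, where $0^0=1$. For $s>0$ let
\[
\phi(s)=\E\,\e^{-sX_1},\qquad \psi(s)=-\log\phi(s),\qquad a(s)=\psi'(s).
\]
The function $a$ is positive and analytic. Since $\psi(0+)=0$, its values on any interval determine $G$.

\subsection{Semiparametric mixtures}
With $p$ unknown, the model is a mixture in the sense of \citet{Kiefer56}, and our consistency proof follows their scheme and that of \citet{Wald49}. The work lies in identifiability and in finding an integrable envelope. Efficient estimation in mixtures is well understood when there is a complete sufficient statistic for the latent variable \citep{Lindsay83,vdV96}. We do not have such a statistic under thinning. We instead remove the mixing law by an identity in the style of \citet{Robbins56}, which is an instance of the functional differencing of \citet{Bonhomme12}. The resulting equations are combined by the regularised method of moments of \citet{Carrasco00}. Such a method is efficient only if its equations span the relevant score \citep{Carrasco14}, and this is the property we have to prove.

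\section{New estimators}\label{sec:new}

\subsection{The joint NetFlow likelihood}

\begin{definition}[Sampled NetFlow and span]
Consider a flow conditioned to have at least two retained packets. Its \emph{sampled NetFlow} is $Y=(L,D)$, where $L+2$ is the number of retained packets and $D$ is the time from the first of them to the last. Its \emph{span} $J$, which is not observed, is the number of original inter-renewals making up $D$.
\end{definition}

The data are independent copies $Y_1,\ldots,Y_n$ of $Y$. We write $P$ for the law of $Y$ and $Pu=\int u\,\dd P$. The next lemma rearranges and normalises the likelihood of \citet{Rahman20}. The weights also appear in \citet[Proposition~3.1]{Antunes11}.

\begin{lemma}\label{lem:mix}
The span has law $w_j=W_j(p,q)/\sum_iW_i(p,q)$, $j\ge1$, where
\[
W_j(p,q)=q^2\sum_{m>j}p_m\,(m-j)(1-q)^{m-j-1}.
\]
Given $J=j$, the law of $Y$ is $K_j=\mathrm{Bin}(j-1,q)\otimes G^{*j}$. Hence $Y$ has density
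\begin{equation}\label{eq:f}
f(l,x)=\sum_{j>l}w_j\,b_j(l)\,g^{*j}(x),\qquad b_j(l)=\binom{j-1}{l}q^l(1-q)^{j-1-l}.
\end{equation}
Moreover,
\begin{equation}\label{eq:w}
w_j\ge(1-q)w_{j+1},\qquad p_{j+1}\propto w_j-2(1-q)w_{j+1}+(1-q)^2w_{j+2}.
\end{equation}
\end{lemma}

\begin{proof} Given in Appendix~\ref{pf:mix}. \end{proof}

The count and the duration are thus conditionally independent measurements of the same span. Comparing them eliminates $w$.

\begin{lemma}\label{lem:id}
Let $F_l(s)=P[\e^{-sD}1_{\{L=l\}}]$.
\begin{enumerate}
\item[(i)] For every probability vector $w$ in \eqref{eq:f}, every $l\ge0$ and every $s>0$,
\begin{equation}\label{eq:id}
-F_l'(s)=(l+1)\,a(s)\,\{F_l(s)+cF_{l+1}(s)\}.
\end{equation}
\item[(ii)] If $p$ is not geometric, then for each $s>0$ the sequences $(F_l(s))_{l\ge0}$ and $(F_{l+1}(s))_{l\ge0}$ are linearly independent.
\end{enumerate}
\end{lemma}

\begin{proof} Given in Appendix~\ref{pf:id}. \end{proof}

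\begin{proposition}[Identifiability]\label{prop:ident}
If $q$ is known, then $P$ determines $(G,p)$. If $p$ is not geometric, then $P$ determines $(G,q,p)$ among all triples. If $p$ is geometric and $q<1$, then $P$ is also generated by a triple with sampling rate $1$.
\end{proposition}

\begin{proof} Given in Appendix~\ref{pf:ident}. \end{proof}

The last assertion is essentially the geometric example of \citet[Section~3.2.1]{Antunes11}. The proposition shows that it is the only obstruction.

\subsection{The estimators}
Let $\{G_\theta:\theta\in\Theta\}$ be the packet model, let $\mathcal Q\subset(0,1]$ be compact, and let $\mathcal P$ be any set of flow size laws, for instance the set of all of them. The true value is $(\theta_0,q_0,p_0)\in\Theta\times\mathcal Q\times\mathcal P$.

A \emph{joint NetFlow \textsc{mle}} is any $(\hat\theta_n,\hat q_n,\hat p_n)$ at which
\[
\ell_n(\theta,q,p)=\frac1n\sum_{i=1}^n\log f_{\theta,q,p}(Y_i)
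\]
is within $o(1)$ of its supremum over $\Theta\times\mathcal Q\times\mathcal P$. When $\mathcal Q$ and $\mathcal P$ are singletons, this is the estimator of \citet{Rahman20}.

For the second estimator, let $\Theta\subset\R^d$. Write $\vartheta=\theta$ if $q$ is known and $\vartheta=(\theta,q)$ otherwise. Let $\Hs=L^2(\{0,1,\ldots\}\times[1,2])$, with counting and Lebesgue measure. Define $h_\vartheta(Y)\in\Hs$ by
\begin{equation}\label{eq:h}
h_\vartheta(Y)(l,s)=\e^{-sD}\left[\frac{D}{l+1}1_{\{L=l\}}-a_\theta(s)\left(1_{\{L=l\}}+c\,1_{\{L=l+1\}}\right)\right].
\end{equation}
By \eqref{eq:id}, $h=h_{\vartheta_0}$ has mean zero under every $K_j$. Let $\bar h_n(\vartheta)$ be the sample mean of \eqref{eq:h}, and let $\tilde\vartheta_n$ minimise $\|\bar h_n(\vartheta)\|$. Put
\[
\hat\Gamma=\partial_\vartheta\bar h_n(\tilde\vartheta_n),\qquad
\hat\Sigma=\frac1n\sum_{i=1}^nh_{\tilde\vartheta_n}(Y_i)\otimes h_{\tilde\vartheta_n}(Y_i),\qquad
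\hat S=(\hat\Sigma+n^{-1/8}\,\mathrm{Id})^{-1}.
\]
The \emph{NetFlow score estimator} is
\begin{equation}\label{eq:onestep}
\check\vartheta_n=\tilde\vartheta_n-(\hat\Gamma^*\hat S\hat\Gamma)^{-1}\hat\Gamma^*\hat S\,\bar h_n(\tilde\vartheta_n),
\end{equation}
with $\check\vartheta_n=\tilde\vartheta_n$ if this is undefined. The packet model enters only through $a_\theta$, so there are no convolutions and no sums over latent flow sizes.

\section{Attributes of the estimators}\label{sec:attr}

In view of Proposition~\ref{prop:ident}, we use the following identifiability condition.
\begin{itemize}
\item[(I)] The map $\theta\mapsto G_\theta$ is one-to-one, and either $\mathcal Q=\{q_0\}$ or $p_0$ is not geometric.
\end{itemize}

\subsection{Consistency of the joint \textsc{mle}}

\begin{itemize}
\item[(A)] $\Theta$ is a compact metric space, $\theta\mapsto g_\theta(x)$ is continuous for each $x>0$, $\sup_{\theta,x}xg_\theta(x)<\infty$, and $\E_{\theta_0}|\log X_1|<\infty$.
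\end{itemize}

\begin{theorem}\label{thm:cons}
Assume (I), (A) and $\E\log N<\infty$. Then, almost surely,
\[
\hat\theta_n\to\theta_0,\qquad \hat q_n\to q_0,\qquad \sum_m|\hat p_{n,m}-p_{0,m}|\to0 .
\]
\end{theorem}

\begin{proof} Given in Appendix~\ref{pf:cons}. \end{proof}

For known $q$ and $p$, this is an almost sure version of Proposition~4.1 of \citet{Rahman20}. The two sets of hypotheses are not nested, but ours involve no derivatives, convolutions or series. The moment condition cannot be weakened.

\begin{proposition}\label{prop:sharp}
Let $G_\theta$ be Exponential with rate $\theta$, and let $q_0<1$. Suppose that $\Theta\subset(0,\infty)$ is compact and contains $q_0\theta_0$, that $1\in\mathcal Q$, and that $\mathcal P$ contains all flow size laws. For every $p_0$ with $\E\log N=\infty$, almost surely $\hat q_n$ does not converge to $q_0$.
\end{proposition}

\begin{proof} Given in Appendix~\ref{pf:sharp}. \end{proof}

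\subsection{Asymptotic Normality of the score estimator}

\begin{itemize}
\item[(B)] $\Theta\subset\R^d$ is compact, $\theta\mapsto G_\theta$ is weakly continuous, and $\vartheta_0$ is interior to its parameter set. The model $g_\theta$ is differentiable in quadratic mean at $\theta_0$, with non-singular Fisher information. Near $\theta_0$, the function $a_\theta(s)$ has two continuous $\theta$-derivatives, bounded uniformly in $s\in[1,2]$.
\end{itemize}
Let $\Gamma=\partial_\vartheta Ph_\vartheta|_{\vartheta_0}$. Let $\mathcal A$ be the closure in $L^2(P)$ of the set of vector functions $-Bh$, where $B$ ranges over the bounded linear maps on $\Hs$ with $B\Gamma=\mathrm{Id}$.

\begin{theorem}\label{thm:normal}
Assume (I) and (B). Then $\mathcal A$ is non-empty, and its element $\varphi$ of least norm satisfies
\[
\sqrt n(\check\vartheta_n-\vartheta_0)=\frac1{\sqrt n}\sum_{i=1}^n\varphi(Y_i)+o_P(1)\ \Rightarrow\ \mathrm N(0,V),\qquad V=P\varphi\varphi^\top .
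\]
\end{theorem}

\begin{proof} Given in Appendix~\ref{pf:normal}. \end{proof}

No moment of $N$ is assumed. We do not exclude a singular $V$ when $\E N=\infty$.

\subsection{The required number of NetFlows}
A limit theorem at fixed $q$ does not say how much data is needed when $q$ is small. For this question we take $q$ as known, and consider the following models.
\begin{itemize}
\item[(C)] $\theta=(\mu,\sigma^2)$ consists of the mean and variance of $G_\theta$, and ranges over a compact non-degenerate rectangle in $(0,\infty)^2$. For some constant $C$ and all $\theta,\theta'$,
\[
\int x^4g_\theta(x)\,\dd x\le C,\qquad \int(1+x^3)|g_\theta(x)-g_{\theta'}(x)|\,\dd x\le C|\theta-\theta'| .
\]
\end{itemize}
Let $\hat J=1+L/q$, which is unbiased for $J$. For a small constant $s_*\in(0,1]$ depending only on the model, put
\begin{equation}\label{eq:U}
U_\theta(Y)=\int_0^{s_*}\e^{-sD}\left\{\big(D-a_\theta(s)\hat J\big)^2+a_\theta'(s)\hat J-c\,a_\theta(s)^2(\hat J-1)\right\}\dd s .
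\end{equation}
Split the sample into $\lceil8\log(1/\eta)\rceil$ equal blocks, discarding any remainder. Within each block, let $\mu^\dagger$ be the admissible mean nearest to $\sum D_i/\sum\hat J_i$, and choose the variance to minimise $|\sum U_{(\mu^\dagger,\sigma^2)}(Y_i)|$. Let $\bar\theta_n$ be the coordinatewise median of the block estimates.

\begin{theorem}\label{thm:size}
Assume (C). There are positive constants $\varepsilon_0,C_1,C_2$, depending only on the packet model, such that the following hold for all $q\in(0,1]$, $\varepsilon\in(0,\varepsilon_0]$ and $\eta\in(0,1/8]$.
\begin{enumerate}
\item[(i)] If $n\ge C_2\,q^{-2}\varepsilon^{-2}\log(1/\eta)$, then $\Pr(|\bar\theta_n-\theta_0|>\varepsilon)\le\eta$ for every $\theta_0$ and every $p_0$.
\item[(ii)] If $n<C_1\,q^{-2}\varepsilon^{-2}\log(1/\eta)$, there is a $p_0$ for which no estimator, even one which uses $p_0$, has this guarantee for every $\theta_0$.
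\end{enumerate}
\end{theorem}

\begin{proof} Given in Appendix~\ref{pf:size}. \end{proof}

A restriction to models determined by their mean and variance is unavoidable here. The proof shows that if two inter-renewal densities have the same mean and the same finite variance, then no sample size distinguishes them uniformly in $p$.

\section{Efficient inference with generalised Gamma convolutions}\label{sec:ggc}

We now ask whether the equations \eqref{eq:h} discard any of the information that remains when $p$ is unknown. Define two closed subspaces of $L^2(P)$,
\[
\mathcal N=\overline{\{\langle b,h\rangle:b\in\Hs\}},\qquad
\mathcal T=\overline{\operatorname{span}}\,\{\dd K_j/\dd P:w_j>0\}.
\]
The first is generated by our equations. The second is generated by the constants and the scores for the flow size law. We need them to be orthogonal complements, and this holds for a large classical family.

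\begin{definition}[Generalised Gamma convolution]
The law $G$ is a \emph{generalised Gamma convolution} (\textsc{ggc}) if it is a weak limit of finite convolutions of Gamma laws. Equivalently, $a(s)=a_\infty+\int_{(0,\infty)}(s+t)^{-1}\,\nu(\dd t)$ for some $a_\infty\ge0$ and some measure $\nu$.
\end{definition}

The Gamma, Log-Normal, Pareto and inverse Gaussian laws are \textsc{ggc}s, as are the Weibull laws with shape at most one \citep{Thorin77,Bondesson92}. A \emph{Bernstein function} is a non-negative function on $(0,\infty)$ with completely monotone derivative. For a \textsc{ggc}, $a$ is a non-zero Stieltjes function, and the reciprocal of such a function is a Bernstein function \citep[Theorem~7.3]{Schilling12}. This is the only property of \textsc{ggc}s that we use.

\begin{proposition}\label{prop:span}
We have $\mathcal N=\mathcal T^\perp$ in each of the following cases:
(a) $1/a$ is a Bernstein function, and in particular if $G$ is a \textsc{ggc};
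(b) $N$ is bounded;
(c) $q=1$.
\end{proposition}

\begin{proof} Given in Appendix~\ref{pf:span}. \end{proof}

The difficulty is one of convergence. A function orthogonal to $\mathcal N$ has a formal expansion $\sum_j\rho_j\,\dd K_j/\dd P$, but the coefficients may grow exponentially. In case (a), running a continuous-state branching process from the initial value $D$ multiplies $K_j$ by $\e^{-tj}$, for all $j$ at once. This lets us Abel-sum the expansion in $L^2(P)$.

When $\E N<\infty$, let $\dot\ell$ be the score for $\vartheta$ in \eqref{eq:f} with $w$ held fixed. With $\Pi_{\mathcal T}$ denoting orthogonal projection onto $\mathcal T$, put
\[
\tilde\ell=\dot\ell-\Pi_{\mathcal T}\dot\ell,\qquad \tilde I=P\tilde\ell\tilde\ell^\top .
\]

\begin{theorem}\label{thm:eff}
Assume (I), (B) and $\E N<\infty$, and suppose that one of (a), (b), (c) holds at the true parameter. Then $\tilde I$ is non-singular, $\varphi=\tilde I^{-1}\tilde\ell$ and $V=\tilde I^{-1}$. In the model with unrestricted $p$, the estimator $\check\vartheta_n$ is regular, and the limit law of every regular estimator of $\vartheta$ is the convolution of $\mathrm N(0,V)$ with a probability measure.
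\end{theorem}

\begin{proof} Given in Appendix~\ref{pf:eff}, which also specifies the paths to which regularity refers. \end{proof}

If $q=1$, the span is observed and $\tilde\ell=\dot\ell$. Then $\check\vartheta_n$ attains the Fisher information of the unthinned NetFlow likelihood without ever evaluating that likelihood.

\section{Examples}

\begin{example}[Gamma packet model]
For shape $\alpha$ and rate $\beta$ we have $a(s)=\alpha/(\beta+s)$. Conditions (A) and (B) hold on compact parameter sets with the true value in the interior, and (C) holds in the mean--variance parametrisation. \citet{Rahman20} simulate Zeta flow sizes with exponent about $2.012$, and flow sizes with three possible values. Both laws are non-geometric with finite mean, so Theorems~\ref{thm:cons} and~\ref{thm:eff} apply for every $q_0\in(0,1)$, whether or not it is known.
\end{example}

\begin{example}[Log-Normal packet model]
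This model fitted the trace analysed by \citet{Rahman20}, who had to approximate both its convolutions and the flow size law. It satisfies the same conditions as the Gamma model and is a \textsc{ggc}. The efficient estimator \eqref{eq:onestep} needs only $a_\theta(s)$, a ratio of two one-dimensional integrals, and its gradient.
\end{example}

\begin{example}[A nonparametric packet model]
Let $\Theta$ consist of all laws for which $\log X_1$ has a $C$-Lipschitz density and second moment at most $C$. These densities are uniformly bounded. By tightness and the Arzel\`a--Ascoli theorem, they form a compact set under locally uniform convergence. Thus (A) holds, and Theorem~\ref{thm:cons} gives consistency with no parametric assumption on either $G$ or $p$.
\end{example}

\section{Discussion}
Counts and durations together calibrate a thinned trace. Outside the geometric case, they determine the packet model, the flow size law and the sampling rate. For the usual packet models, the best asymptotic variance available with unknown flow sizes can be reached through the Laplace transform alone. The cost of thinning is a factor of order $q^{-2}$ in the number of records, in the worst case over flow size laws. Particular laws can be easier.

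Several questions remain. We have not shown that the joint \textsc{mle} is asymptotically Normal. We have not found the efficiency bound when $\E N=\infty$, or outside cases (a)--(c). Our results are theoretical, and the ridge $n^{-1/8}$ in \eqref{eq:onestep} was chosen to keep the proof short and has not been tuned on data.

\appendix
\section{Proofs}

Throughout, $C$ denotes a finite constant which may change from line to line, and $a_0=a_{\theta_0}$.

\subsection{Proof of Lemma~\ref{lem:mix}}\label{pf:mix}
In a flow of $m$ packets there are $m-j$ pairs of positions at distance $j$. A given pair holds the first and last retained packets with probability $q^2(1-q)^{m-j-1}$. This event is independent of the inter-renewals and of the retention of the $j-1$ packets in between. This gives $w$, $K_j$ and \eqref{eq:f}.

Now write $W_j=q^2\sum_{i\ge1}p_{j+i}\,i(1-q)^{i-1}$. Then $(1-q)^kW_{j+k}$ is the same sum with the factor $i$ replaced by $(i-k)_+$. So \eqref{eq:w} follows from $i\ge(i-1)_+$ and $i-2(i-1)_++(i-2)_+=1_{\{i=1\}}$. \qed

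\subsection{Proof of Lemma~\ref{lem:id}}\label{pf:id}
Since $(l+1)c\,b_j(l+1)=(j-1-l)b_j(l)$, we have
\begin{equation}\label{eq:binom}
j\,b_j(l)=(l+1)\{b_j(l)+c\,b_j(l+1)\}.
\end{equation}
Also $F_l=\sum_jw_jb_j(l)\phi^j$ and $-(\phi^j)'=ja\phi^j$. This proves (i).

The sequence $(F_l(s))_l$ is non-negative, summable and non-zero. Linear dependence therefore means that $F_l(s)=F_0(s)r^l$, with $F_0(s)>0$ and $0\le r<1$. With $H(y)=\sum_jw_jy^{j-1}$, it follows that
\[
\phi(s)\,H\big(\phi(s)(1-q+qz)\big)=\sum_lF_l(s)z^l=\frac{F_0(s)}{1-rz},\qquad 0\le z\le1 .
\]
Hence there are constants $\alpha,\beta$ with $(\alpha-\beta y)H(y)=1$ on an interval, and so on the open unit disc. Thus $w_j=(1-\rho)\rho^{j-1}$ for some $\rho\in[0,1)$, and $p$ is geometric by \eqref{eq:w}. \qed

\subsection{Proof of Proposition~\ref{prop:ident}}\label{pf:ident}
Suppose that $P$ also has the form \eqref{eq:f} with $(G_1,q_1,w^{(1)})$, where $w^{(1)}$ is an arbitrary probability vector. By \eqref{eq:id}, in the obvious notation,
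\[
(a-a_1)F_l+(ac-a_1c_1)F_{l+1}=0\qquad\text{for all }l\ge0,\ s>0 .
\]
If $q_1=q$, summing over $l$ gives $a_1=a$. If $p$ is not geometric, Lemma~\ref{lem:id}(ii) gives $a_1=a$ and $c_1=c$. In both cases $(G_1,q_1)=(G,q)$. The generating function of $L$ is $H(1-q+qz)$, so $w^{(1)}=w$. Finally, \eqref{eq:w} determines $p$.

If $p$ is geometric, then $w_j=(1-\rho)\rho^{j-1}$ and
\begin{equation}\label{eq:geom}
w_jb_j(l)=\frac{1-\rho}{\pi}\left(\frac{\rho q}{\pi}\right)^{l}\cdot\binom{j-1}{l}\pi^{l+1}(1-\pi)^{j-1-l},\qquad \pi=1-\rho(1-q).
\end{equation}
Given $L=l$, the span is therefore a sum of $l+1$ independent Geometric$(\pi)$ variables on $\{1,2,\ldots\}$. Hence $D$ is a sum of $L+1$ independent variables with law $\sum_{j\ge1}\pi(1-\pi)^{j-1}G^{*j}$. This is the NetFlow of an unthinned flow with $L+2$ packets. \qed

\subsection{Proof of Theorem~\ref{thm:cons}}\label{pf:cons}
Let $\mathcal W$ be the set of sub-probability vectors, with the topology of coordinatewise convergence. The space $\Omega=\Theta\times\mathcal Q\times\mathcal W$ is compact and metrisable. For $\omega\in\Omega$ define $f_\omega$ by \eqref{eq:f}. Let $\omega_0$ be the true value and $f_0=f_{\omega_0}$.

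\emph{Continuity.} Let $C_0=\sup_{\theta,x}xg_\theta(x)$. By symmetry among the $j$ summands,
\begin{equation}\label{eq:conv}
x\,g_\theta^{*j}(x)=j\int_{[0,x)}(x-y)\,g_\theta(x-y)\,G_\theta^{*(j-1)}(\dd y)\le C_0\,j .
\end{equation}
By Scheff\'e's lemma, $G_\theta$ is continuous in total variation, and hence so is $G_\theta^{*(j-1)}$. The integrand in \eqref{eq:conv} is bounded and continuous in $\theta$, so $g_\theta^{*j}(x)$ is continuous in $\theta$. Since $jb_j(l)=(l+1)q^{-1}b_{j+1}(l+1)$,
\begin{equation}\label{eq:env}
b_j(l)\,g_\theta^{*j}(x)\le\frac{C_0(l+1)}{qx}\,b_{j+1}(l+1).
\end{equation}
The right side tends to zero as $j\to\infty$, uniformly in $q\in\mathcal Q$. The series \eqref{eq:f} therefore converges uniformly on $\Omega$, and $\omega\mapsto f_\omega(l,x)$ is continuous.

\emph{Envelope.} Let $f_*$ be the probability density proportional to $(l+1)^{-2}x^{-1}(1+|\log x|)^{-2}$. By \eqref{eq:env},
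\[
\sup_\omega f_\omega(l,x)\le C(l+1)^3(1+|\log x|)^2f_*(l,x).
\]
We have $P\log^+(f_*/f_0)\le P(f_*/f_0)\le1$. Also $L+1\le J<N$, and the event on which we condition has positive probability, so $\E\log(L+1)\le\E\log J<\infty$. Finally, writing $D=X_1+\cdots+X_J$, we have $|\log D|\le\log J+\sum_{i\le J}|\log X_i|$. Jensen's inequality given $J$ yields
\[
\E\log(1+|\log D|)\le\E\log\big(1+\log J+J\,\E|\log X_1|\big)<\infty .
\]
Hence $m_\omega=\log(f_\omega/f_0)$ satisfies $P\sup_\omega m_\omega^+<\infty$.

\emph{Conclusion.} By Jensen's inequality $Pm_\omega\le0$, with equality only if $f_\omega=f_0$ almost everywhere. In that case the weights of $\omega$ sum to one, and $\omega=\omega_0$ by (I) and Appendix~\ref{pf:ident}. By continuity and monotone convergence, each $\omega\ne\omega_0$ has a neighbourhood $\mathcal U$ with $P\sup_{\mathcal U}m<0$. A closed set not containing $\omega_0$ is covered by finitely many such neighbourhoods. By the strong law, the supremum of $n^{-1}\sum_im_\omega(Y_i)$ over that set has a negative upper limit almost surely. At the \textsc{mle} this average is at least $-o(1)$. Thus $(\hat\theta_n,\hat q_n,\hat w_n)\to\omega_0$ almost surely.

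By Scheff\'e's lemma, $\hat w_n$ converges in $\ell^1$. So does the second-difference sequence in \eqref{eq:w}, whose limit has positive sum. Normalising gives $\hat p_n\to p_0$ in $\ell^1$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{pf:sharp}
Fix a compact neighbourhood $\mathcal U\subset(0,1)$ of $q_0$. Take any $(\theta,q,p)$ with $q\in\mathcal U$, and let $(\pi_l)$ be the law it assigns to $L$. By Stirling's formula, $b_j(l)$ and $g_\theta^{*j}(x)$ are both at most $Cj^{-1/2}$. Since $j\ge l+1$ in \eqref{eq:f},
\begin{equation}\label{eq:up}
\pi_l\le C(l+1)^{-1/2},\qquad f_{\theta,q,p}(l,x)\le C\,\pi_l\,(l+1)^{-1/2}.
\end{equation}
Let $L^*=\max_{i\le n}L_i$. We compare with $(q_0\theta_0,1,p')$, where $p'_{l+2}=\frac12\pi_l+\frac121_{\{l=L^*\}}$. Put $k=L+1$ and $y=q_0\theta_0D$. The bound $\Gamma(k)\le k^{k-1/2}\e^{1-k}$ gives
\begin{equation}\label{eq:low}
\log f_{q_0\theta_0,1,p'}(Y)\ge\log p'_{L+2}-\tfrac12\log k-C-Z,\qquad Z=\{(k-1)\log(k/y)+y-k\}^+ .
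\end{equation}

We claim that $\E Z<\infty$. If $J=1$, then $Z\le y$. In general, $\log t\le t-1$ gives $Z\le\{2(k-y)^2+1\}/y$. Given $J=j\ge2$, the variable $y/q_0$ is Gamma$(j,1)$ and independent of $k$. Dividing its density by $y$ lowers the shape by one, so
\[
\E[Z\mid J=j]\le\frac{2\{1+q_0(j-1)\}+1}{q_0(j-1)}\le2+\frac3{q_0},
\]
which proves the claim.

In \eqref{eq:low}, use $p'_{L^*+2}\ge1/2$ for one observation attaining $L^*$, and $p'_{l+2}\ge\pi_l/2$ for the others. Together with \eqref{eq:up}, this gives
\[
\sup\ell_n-\sup_{q\in\mathcal U}\ell_n\ge\frac{\log(L^*+1)}{2n}-C-\frac1n\sum_{i=1}^nZ_i .
\]
A flow of size $m$ retains at least $q_0m/2$ packets with probability tending to one as $m\to\infty$. Hence $\E\log(L+1)=\infty$, and the Borel--Cantelli lemma gives $\limsup n^{-1}\log(L^*+1)=\infty$ almost surely. The average of the $Z_i$ converges. Therefore $\hat q_n\notin\mathcal U$ infinitely often. \qed

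\subsection{Proof of Theorem~\ref{thm:normal}}\label{pf:normal}
\emph{The derivative.} By \eqref{eq:id},
\[
Ph_\vartheta(l,s)=(a_0-a_\theta)F_l+(a_0c_0-a_\theta c)F_{l+1}.
\]
This is continuous in $\vartheta$ and, as in Appendix~\ref{pf:ident}, vanishes only at $\vartheta_0$. For $v=(v_\theta,v_q)$, with $v_q=0$ if $q$ is known,
\[
\Gamma v=-(v_\theta^\top\partial_\theta a_0)(F_l+c_0F_{l+1})+v_q\,q_0^{-2}a_0F_{l+1}.
\]
Suppose that $\Gamma v=0$. By (I) and Lemma~\ref{lem:id}(ii), $v_q=0$ and $v_\theta^\top\partial_\theta a_0=0$ almost everywhere on $[1,2]$. If $\dot\ell_X$ is the score of $g_\theta$, differentiability in quadratic mean gives
\[
v_\theta^\top\partial_\theta a_0(s)=-\frac{\dd}{\dd s}\,\frac{\E[v_\theta^\top\dot\ell_X(X_1)\,\e^{-sX_1}]}{\phi(s)} .
\]
The ratio is analytic and tends to zero as $s\downarrow0$, so it vanishes identically. Uniqueness of Laplace transforms gives $v_\theta^\top\dot\ell_X=0$, and so $v_\theta=0$. Thus $\Gamma$ is injective and $\mathcal A$ is non-empty. By compactness, $\|Ph_\vartheta\|\ge|\vartheta-\vartheta_0|/C$ for all $\vartheta$.

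\emph{The initial estimate.} We can write $h_\vartheta=A_1-a_\theta A_2-ca_\theta A_3$, where the $A_k$ are bounded $\Hs$-valued functions of $Y$ which do not depend on $\vartheta$. Their sample means have error $O_P(n^{-1/2})$, and the multipliers are bounded. Hence $\sup_\vartheta\|\bar h_n(\vartheta)-Ph_\vartheta\|=O_P(n^{-1/2})$, and so $\tilde\vartheta_n-\vartheta_0=O_P(n^{-1/2})$. Put $\Sigma=P[h\otimes h]$. Since $h\otimes h$ is bounded in Hilbert--Schmidt norm, (B) gives in the same way
\[
\hat\Gamma-\Gamma=O_P(n^{-1/2}),\qquad \hat\Sigma-\Sigma=O_P(n^{-1/2}).
\]

\emph{Linearisation.} Let $\lambda=n^{-1/8}$, $S=(\Sigma+\lambda\,\mathrm{Id})^{-1}$ and $B_\lambda=(\Gamma^*S\Gamma)^{-1}\Gamma^*S$. Let $\hat B$ be the corresponding map in \eqref{eq:onestep}. We have $\|S\|,\|\hat S\|\le\lambda^{-1}$ and $\hat S-S=O_P(\lambda^{-2}n^{-1/2})$. Also $\Gamma^*S\Gamma\ge\Gamma^*\Gamma/(\|\Sigma\|+1)$, so its inverse is bounded. Therefore
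\[
\hat B=O_P(\lambda^{-1}),\qquad \hat B-B_\lambda=O_P(\lambda^{-3}n^{-1/2})=o_P(1).
\]
Taylor's theorem gives $\bar h_n(\tilde\vartheta_n)=\bar h_n(\vartheta_0)+\hat\Gamma(\tilde\vartheta_n-\vartheta_0)+O_P(n^{-1})$. Since $\hat B\hat\Gamma=\mathrm{Id}$,
\[
\sqrt n(\check\vartheta_n-\vartheta_0)=-\sqrt n\,B_\lambda\bar h_n(\vartheta_0)+o_P(1).
\]

\emph{Removing the ridge.} By the Gauss--Markov identity, $B_\lambda$ minimises
\[
\operatorname{tr}\{B(\Sigma+\lambda\,\mathrm{Id})B^*\}=P|Bh|^2+\lambda\operatorname{tr}(BB^*)
\]
subject to $B\Gamma=\mathrm{Id}$. Hence $\limsup_{\lambda\to0}P|B_\lambda h|^2\le P|Bh|^2$ for each such $B$, and so $P|B_\lambda h|^2\to P|\varphi|^2$. As $\mathcal A$ is affine,
\[
P|B_\lambda h+\varphi|^2=P|B_\lambda h|^2-P|\varphi|^2\to0 .
\]
These functions are non-random and centred, so Chebyshev's inequality lets us replace $-B_\lambda h$ by $\varphi$. \qed

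\subsection{Proof of Theorem~\ref{thm:size}}\label{pf:size}
\emph{Upper bound.} Consider one block, whose size we temporarily call $n$. We show that its estimate has error at most $C/(q\sqrt n)$ with probability at least $3/4$. Part (i) then follows: by Hoeffding's inequality, more than half of $k$ blocks succeed with probability at least $1-\e^{-k/8}$.

We condition on $J_1,\ldots,J_n$ and put $T=\sum_iJ_i\ge n$. Constants depend only on the packet model and, until $s_*$ is fixed, not on $s_*$. All integrals are over $[0,s_*]$.

\emph{Step 1: the mean.} The sum $\sum(D_i-\mu_0\hat J_i)$ is centred with variance at most $CT/q$. The sum $\sum\hat J_i$ has mean $T$ and variance at most $T/q$. By Chebyshev's inequality, with probability at least $7/8$,
\begin{equation}\label{eq:mean}
|\mu^\dagger-\mu_0|\le C(qT)^{-1/2}.
\end{equation}
(If $qT<64$, this holds because $\Theta$ is bounded.)

\emph{Step 2: a decomposition.} On $[0,2]$ we have $\phi_\theta\ge\e^{-2\mu}$. By (C), the functions $a_\theta,a_\theta',a_\theta''$ are therefore bounded and Lipschitz in $\theta$, uniformly on $[0,2]$. By compactness, $a_\theta\ge\kappa>0$ there. Put $\delta=a_0-a_\theta$, $\Delta_1=\mu_0-\mu$, $\Delta_2=\sigma_0^2-\sigma^2$ and $\Delta=|\Delta_1|+|\Delta_2|$. Then
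\begin{equation}\label{eq:delta}
|\delta(s)-\Delta_1|+|\delta'(s)+\Delta_2|\le Cs\Delta .
\end{equation}
Let $\zeta=D-Ja_0(s)$, $\xi=\hat J-J$ and $\chi=\xi^2-c(J-1+\xi)$. The expression in braces in \eqref{eq:U} equals
\begin{equation}\label{eq:dec}
-J\delta'+J^2\delta^2+\big[2\delta J\zeta-2a_\theta\delta J\xi\big]+\big[(\zeta^2+Ja_0')-2a_\theta\zeta\xi+a_\theta'\xi+a_\theta^2\chi\big].
\end{equation}

Given $J=j$, the pair $(\xi,\chi)$ is independent of $D$. We have $\xi=\sum_{i<j}\epsilon_i$, where the $\epsilon_i\in\{-1,c\}$ are independent and centred with variance $c$. Since $\epsilon_i^2=(c-1)\epsilon_i+c$, we get $\chi=\sum_{i\ne k}\epsilon_i\epsilon_k-\xi$. Hence
\[
\E\xi=\E\chi=0,\qquad \E\xi^2\le j/q,\qquad \E\chi^2\le3j^2/q^2 .
\]
Tilting by $\e^{-sD}$ makes $D$ a sum of $j$ independent variables with mean $a_0(s)$, variance $-a_0'(s)$ and bounded fourth moment. So $\e^{-sD}\zeta$ and $\e^{-sD}(\zeta^2+ja_0')$ are centred. Tilting by $\e^{-2sD}$ gives, for $r=0,1,2$ and $s\le1$,
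\[
\E[\e^{-2sD}\zeta^{2r}]\le C\e^{-2\kappa sj}\{j^r+(sj)^{2r}\}\le Cj^r\e^{-\kappa sj}.
\]

\emph{Step 3: the bracketed terms.} After multiplication by $\e^{-sD}$, each bracketed term of \eqref{eq:dec} has the form $\gamma_\theta(s)Z(s)$. Here $\gamma_\theta$ is non-random with $|\gamma_\theta(s)-\gamma_\theta(0)|\le Cs$, while $Z$ is centred, free of $\theta$, and satisfies $\E Z(s)^2\le C\beta^2j^k\e^{-\kappa sj}$. In the first bracket, $k=3$, $\beta=q^{-1/2}$ and $|\gamma_\theta(0)|\le C|\Delta_1|$. In the second, $k=2$, $\beta=q^{-1}$ and $|\gamma_\theta(0)|\le C$. For all $\theta$,
\[
\Big|\sum_i\int\gamma_\theta Z_i\,\dd s\Big|\le|\gamma_\theta(0)|\,\Big|\sum_i\int Z_i\,\dd s\Big|+C\int s\,\Big|\sum_iZ_i(s)\Big|\,\dd s .
\]
Minkowski's inequality, independence and the bound $j^k\e^{-\kappa sj}\le Cs^{-k}$ give
\[
\E\Big|\sum_i\int Z_i\,\dd s\Big|\le C\beta\Big(\sum_iJ_i^{k-2}\Big)^{1/2},\qquad
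\E\int s\,\Big|\sum_iZ_i\Big|\,\dd s\le C\beta\sqrt n\int s^{1-k/2}\,\dd s\le C\beta\sqrt n .
\]

\emph{Step 4: the other terms.} Put
\[
H_0=\sum_iJ_i\int\e^{-sD_i}\dd s,\qquad H_1=\sum_iJ_i^2\int\e^{-sD_i}\dd s,\qquad H_2=\sum_iJ_i^2\int s^2\e^{-sD_i}\dd s .
\]
By \eqref{eq:delta}, the first term of \eqref{eq:dec} contributes $H_0\Delta_2$, with an error of at most $Cs_*\Delta H_0$. The second contributes at most $2\Delta_1^2H_1+C\Delta H_2$, because $\Delta$ is bounded. Using $\e^{-\mu_0s}\le\phi(s)\le\e^{-\kappa s}$, we find
\begin{gather*}
\bar H:=\E H_0\ge C^{-1}\sum_i\min(1,s_*J_i)\ge ns_*/C,\qquad \operatorname{Var}H_0\le Cn,\\
\E H_1\le CT,\qquad \E H_2\le C\sum_i\min(s_*^3J_i^2,J_i^{-1})\le Cs_*\bar H .
\end{gather*}

\emph{Step 5: the variance.} By Steps 3 and 4 and Markov's inequality, with probability at least $7/8$, simultaneously for all $\theta$,
\[
\Big|\sum_iU_\theta(Y_i)-\bar H\Delta_2\Big|\le C_3\Big\{s_*\bar H\Delta+\frac{\sqrt n}{q}+|\Delta_1|\sqrt{T/q}+\Delta_1^2T\Big\},
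\]
where $C_3\ge1$ does not depend on $s_*$. Fix $s_*=1/(2C_3)$. When $\mu=\mu^\dagger$ and \eqref{eq:mean} holds, the last two terms in braces are at most $C/q$. Comparing the minimising variance with $\sigma_0^2$ gives
\[
|\Delta_2|\le2|\Delta_1|+\frac{C\sqrt n}{q\bar H}\le\frac{C}{q\sqrt n}.
\]
None of the constants depends on the spans, so the bound holds unconditionally for every $p_0$.

\emph{Lower bound.} Fix $q$, let $p_0$ be geometric, and let $\rho\uparrow1$. By \eqref{eq:geom}, $L\to\infty$ in probability, and the law of $L$ does not depend on $\theta$. Given $L=l$, the span is a sum of $l+1$ Geometric$(\pi)$ variables with $\pi\in[q,1]$. It has mean $m=(l+1)/\pi$ and variance $m(1-\pi)/\pi$. Along any sequence with $l\to\infty$ and $\rho\uparrow1$, Lyapunov's theorem gives $(J-m)/\sqrt m\Rightarrow Z\sim\mathrm N(0,c)$, and this is trivial if $q=1$. By Skorokhod's representation we may take the convergence to be almost sure.

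For summands with a density and finite variance, the central limit theorem holds in total variation \citep{Prokhorov52}. So the law of $(D-\mu m)/\sqrt m$ given $J$ converges in total variation to $\mathrm N(\mu Z,\sigma^2)$. Averaging, its law given $L=l$ converges in total variation to $\mathrm N(0,\tau)$, where $\tau=\sigma^2+c\mu^2\ge1/(Cq)$.

Take $\theta$ and $\theta'$ with the same mean. The Hellinger affinity $A_\rho=\int\sqrt{\dd P_\theta\,\dd P_{\theta'}}$ is the average over $L$ of the conditional affinities. It therefore converges to the affinity of the two Normal laws:
\[
A_\rho\to(1-x^2)^{1/4},\qquad x=|\tau-\tau'|/(\tau+\tau').
\]
For two densities with equal means and variances the limit is one, which proves the remark after the theorem.

Now let the variances differ by $3\varepsilon$. Then $0<x\le Cq\varepsilon$, and $x^2\le1/2$ if $\varepsilon_0$ is small. Since $(1-x^2)^{1/2}>\e^{-x^2}$, we can fix $\rho$ with $A_\rho^2\ge\e^{-x^2}$. The two error probabilities of any test between $\theta$ and $\theta'$ sum to at least $A_\rho^{2n}/2$ \citep[Lemma~2.3]{Tsybakov09}. An estimator with the stated guarantee therefore requires $4\eta\ge\e^{-nx^2}$. As $\log\{1/(4\eta)\}\ge\frac13\log(1/\eta)$, part (ii) follows. \qed

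\subsection{Proof of Proposition~\ref{prop:span}}\label{pf:span}
Here $\|\cdot\|$ is the norm of $L^2(P)$. Since $K_jh=0$, we have $\mathcal N\subset\mathcal T^\perp$. For the converse, fix $r\perp\mathcal N$. We must show that $r\in\mathcal T$.

Let $R_l(s)=P[r\,\e^{-sD}1_{\{L=l\}}]$. Orthogonality gives
\begin{equation}\label{eq:R}
-R_l'(s)=(l+1)\,a(s)\,\{R_l(s)+cR_{l+1}(s)\}
\end{equation}
for almost all $s\in[1,2]$, and hence for all $s>0$ by analyticity.

If $q=1$, then $R_l$ is a multiple of $\phi^{l+1}$. Thus $r$ is a function of $L=J-1$, and $r\in\mathcal T$. This settles (c), and from now on $q<1$.

\emph{Step 1: a formal expansion.} Choose $s_0$ with $4q^{-2}\phi(2s_0)\le(1-q)/2$. By \eqref{eq:w}, $w_i\le w_j(1-q)^{j-i}$ for $i\ge j$. Since $L<J$,
\begin{equation}\label{eq:tail}
P\big[(2/q)^{2L}\e^{-2s_0D}1_{\{L\ge j-1\}}\big]\le\sum_{i\ge j}w_i\Big(\frac{1-q}2\Big)^i\le w_j .
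\end{equation}
By the case $j=1$, the series $R(z,s)=\sum_lR_l(s)z^l=P[rz^L\e^{-sD}]$ converges uniformly for $|z|\le2/q$ and $\operatorname{Re}s\ge s_0$. In the interior of this region it is analytic, and \eqref{eq:R} becomes
\[
-\partial_sR=a(s)\{R+(z+c)\,\partial_zR\}.
\]
Put $y=q(z+c)=1-q+qz$. The disc $|y|\le1$ lies inside $|z|<2/q$, and on it we expand $R=\sum_{j\ge1}\gamma_j(s)y^{j-1}$. The differential equation gives $-\gamma_j'=ja\gamma_j$. Hence $\gamma_j=\rho_j\phi^j$ on $[s_0,\infty)$, for constants $\rho_j$.

The coefficient of $y^{j-1}$ in $z^L=(y/q-c)^L$ has modulus at most $(2/q)^L1_{\{L\ge j-1\}}$. By \eqref{eq:tail} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:rho}
|\rho_j|\le\|r\|\sqrt{w_j}\;\e^{j\psi(s_0)} .
\end{equation}
The point $z=0$ is interior to the disc, so we may compare coefficients of $z^l$ to obtain
\begin{equation}\label{eq:exp}
R_l(s)=\sum_j\rho_j\,b_j(l)\,\phi(s)^j,\qquad s>s_0 .
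\end{equation}
By \eqref{eq:rho}, only terms with $w_j>0$ occur. If $N$ is bounded, the sum is finite, and uniqueness of Laplace transforms gives $r=\sum_j\rho_j\,\dd K_j/\dd P$. This settles (b). The remaining steps treat (a).

\emph{Step 2: the branching semigroup.} The function $\psi$ is an increasing bijection of $(0,\infty)$. For $t\ge0$ define
\[
v_t(s)=\psi^{-1}(\psi(s)+t),\qquad\text{so that}\qquad \partial_tv_t=1/a(v_t),\quad v_0(s)=s .
\]
The Bernstein function $1/a$ is concave and non-decreasing, and hence Lipschitz on each $[s,\infty)$. By Euler's method, $v_t$ is the pointwise limit as $k\to\infty$ of the $k$-fold iterate of $s\mapsto s+t/\{ka(s)\}$. Bernstein functions are closed under sums, composition and pointwise limits, and $\e^{-xv}$ is completely monotone when $v$ is Bernstein and $x>0$ \citep[Chapter~3]{Schilling12}. By Bernstein's theorem there are sub-probability kernels $Q_t$ with
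\[
\int\e^{-sx'}\,Q_t(x,\dd x')=\e^{-xv_t(s)} .
\]
They put no mass at zero, because $v_t(\infty)=\infty$. These are the transition kernels of a killed continuous-state branching process \citep{Lamperti67}. A related link between \textsc{ggc}s and branching processes with immigration is due to \citet{Handa12}.

Let $Q_t$ act on the second argument of functions $u(l,x)$. Since $\phi(v_t(s))=\e^{-t}\phi(s)$,
\begin{equation}\label{eq:eig}
K_j(Q_tu)=\e^{-tj}K_ju .
\end{equation}
In particular, $P(Q_tu)^2\le PQ_t(u^2)\le Pu^2$, so $Q_t$ is a contraction of $L^2(P)$.

\emph{Step 3: a smoothing estimate.} Define the positive operator
\[
(Mu)(l,x)=(l+1)\,u(l,x)+c\,l\,u(l-1,x).
\]
By \eqref{eq:binom}, $K_j(Mu)=jK_ju$. We claim that for $t>0$ and integers $m\ge0$,
\begin{equation}\label{eq:smooth}
\|Q_tM^mu\|\le m!\,C_t^m\|u\|,\qquad C_t=2t^{-1}(1+c\,\e^{t/2})^{1/2}.
\end{equation}
Put $A=Q_tM^m$ and $\omega(l)=\e^{t(l+1)/2}$. Since $A$ is a positive kernel, the Cauchy--Schwarz inequality gives $(Au)^2\le A(1/\omega)\,A(u^2\omega)$. By induction on $m$, and because $x^m\e^{-tx/2}\le m!(2/t)^m$ for $x\ge0$,
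\[
M^m(1/\omega)(l)\le(1+c\,\e^{t/2})^m\,\frac{(l+1)^m}{\omega(l)}\le m!\,(2/t)^m(1+c\,\e^{t/2})^m .
\]
The same bound holds for $A(1/\omega)$. Under $K_j$ we have $\omega\le\e^{tj/2}$, so \eqref{eq:eig} gives
\[
PA(u^2\omega)=\sum_jw_j\,j^m\e^{-tj}K_j(u^2\omega)\le m!\,(2/t)^m\|u\|^2 .
\]
Multiplying the two bounds proves \eqref{eq:smooth}.

\emph{Step 4: analytic continuation.} For $u\in L^2(P)$, put $\Psi_u(t)=P[r\,Q_tu]$. Let $\mathcal E$ be the linear span of the functions $u_{l,s}=\e^{-sD}1_{\{L=l\}}$, $s>0$. It is dense in $L^2(P)$, by uniqueness of Laplace transforms. We have
\[
Mu_{l,s}=(l+1)(u_{l,s}+c\,u_{l+1,s}),\qquad \Psi_{u_{l,s}}(t)=R_l(v_t(s)).
\]
So $M$ preserves $\mathcal E$, and \eqref{eq:R} gives $\Psi_u'=-\Psi_{Mu}$ for $u\in\mathcal E$. Iterating and using \eqref{eq:smooth},
\begin{equation}\label{eq:der}
|\Psi_u^{(m)}(t)|\le m!\,C_t^m\|r\|\,\|u\|,\qquad t>0 .
\end{equation}
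For general $u$, take $u_k\in\mathcal E$ with $u_k\to u$. Then $\Psi_{u_k}\to\Psi_u$ uniformly on $[0,\infty)$. By \eqref{eq:der}, all derivatives converge locally uniformly on $(0,\infty)$. Hence $\Psi_u$ is continuous on $[0,\infty)$ and satisfies \eqref{eq:der}, so it is real analytic on $(0,\infty)$.

If $t>\psi(s_0)$, then $v_t(s)>s_0$ for every $s>0$, and \eqref{eq:exp} gives
\[
\Psi_u(t)=\sum_{j:\,w_j>0}\rho_j\,\e^{-tj}K_ju,\qquad u\in\mathcal E .
\]
By \eqref{eq:rho} and $|K_ju|\le w_j^{-1/2}\|u\|$, the right side is a bounded linear functional of $u$. The identity therefore holds on all of $L^2(P)$.

Now let $u\perp\mathcal T$. Then $\Psi_u(t)=0$ for large $t$, and hence for all $t>0$ by analyticity. By continuity, $P[ru]=\Psi_u(0)=0$. Thus $r\in\mathcal T$. \qed

\subsection{Proof of Theorem~\ref{thm:eff}}\label{pf:eff}
We use two standard results. First, differentiability in quadratic mean passes from a complete observation to any measurable function of it, and the new score is the conditional expectation of the old \citep[Appendix~A.5]{BKRW}. Second, suppose that the scores of a family of one-sided paths form a convex cone. Suppose also that $\varphi$ lies in the closed linear span of this cone, and that the derivative of $\vartheta$ along each path is the inner product of $\varphi$ with its score. Then an estimator with influence function $\varphi$ is regular along these paths, and the limit law of any regular estimator has $\mathrm N(0,P\varphi\varphi^\top)$ as a convolution factor \citep[Theorem~25.20 and Lemma~25.23]{vdV98}.

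\emph{Step 1: the score.} Take as complete observation the span $J$, its $J$ inter-renewals, and the retention indicators of its $J-1$ interior packets. Given $J=j$, this model is differentiable in quadratic mean, and its squared Hellinger distance from the truth is at most $Cj|\vartheta-\vartheta_0|^2$. Since $\E J<\infty$, dominated convergence gives differentiability with $w$ fixed. Thus $\dot\ell$ exists.

\emph{Step 2: the influence function.} By \eqref{eq:id}, $P_{\vartheta,w}h_\vartheta=0$ for every $\vartheta$. The function $h_\vartheta$ is bounded, and Lipschitz near $\vartheta_0$ uniformly in $Y$. Differentiating therefore gives $\Gamma=-P[h\dot\ell^\top]$. It follows that $\mathcal A$ is the set of vector functions $u$ with components in $\mathcal N$ and $P[u\dot\ell^\top]=\mathrm{Id}$. One inclusion is immediate. For the other, if $-B_kh\to u$, then $B_k\Gamma\to\mathrm{Id}$, and we may replace $B_k$ by $(B_k\Gamma)^{-1}B_k$.

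By Proposition~\ref{prop:span}, $\tilde\ell$ is the projection of $\dot\ell$ onto $\mathcal N$. Hence $P[u\tilde\ell^\top]=\mathrm{Id}$ for all $u\in\mathcal A$. Since $\mathcal A$ is non-empty, $\tilde I$ is non-singular. The function $\tilde I^{-1}\tilde\ell$ belongs to $\mathcal A$ and is orthogonal to all differences of elements of $\mathcal A$. It is therefore the element of least norm, $\varphi$.

\emph{Step 3: paths within the model.} For small $t\ge0$, consider
\[
\vartheta_t=\vartheta_0+tv,\qquad p_t\propto p_0+t\delta,
\]
where $v$ is arbitrary and $\delta$ is a non-negative sequence with finite support in $\{j+1:w_j>0\}$.

If $q$ is unknown, then $q_0<1$ by (B). As $\E N<\infty$, the joint law of $N$ and the retention indicators is differentiable in quadratic mean in $q$. The quantities $W_j(p_0,q)$ are probabilities of disjoint events under this law, so $q\mapsto(W_j(p_0,q)^{1/2})_j$ is differentiable in $\ell^2$. Whether or not $q$ is known, adding $tW_j(\delta,q_t)$ alters finitely many coordinates, smoothly, and these coordinates are positive at $t=0$. Normalisation preserves differentiability. So the law of $J$ is differentiable along the path, with score
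\[
v_q\beta(j)+\alpha_\delta(j)-\E\alpha_\delta(J),\qquad \alpha_\delta(j)=W_j(\delta,q_0)/W_j(p_0,q_0),
\]
for a fixed centred $\beta\in L^2(w)$. Combining this with Step~1, the score of $Y$ is
\[
v^\top\dot\ell+v_q\,\E[\beta(J)\mid Y]+\E[\alpha_\delta(J)\mid Y]-\E\alpha_\delta(J).
\]
These scores form a convex cone.

The map $\delta\mapsto\alpha_\delta$ is triangular with positive diagonal, so the $\alpha_\delta$ span all finitely supported functions on $\{j:w_j>0\}$. Also $\Pr(J=j\mid Y)=w_j\,\dd K_j/\dd P$. Consequently $\mathcal T$ contains the constants and $\E[\beta(J)\mid Y]$, and the closed span of the cone is generated by $\dot\ell$ and the centred elements of $\mathcal T$. This span contains the components of $\varphi=\tilde I^{-1}\tilde\ell$. Finally, $\varphi\perp\mathcal T$ and $P[\varphi\dot\ell^\top]=\mathrm{Id}$, so the inner product of $\varphi$ with the displayed score is $v$. The theorem now follows from Theorem~\ref{thm:normal} and the second result quoted above. \qed

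\end{document}
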